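# Adapting to Unknown Coverage in Offline Bandits with Penalized Action Noise Injection Takes Logarithmically Many Noise Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized Action Noise Injection (PANI) makes offline reinforcement learning conservative by fitting a critic to perturbed actions with penalized targets. How to choose the noise without prior knowledge of the data is an open question. We answer it for offline bandits with finitely many actions and an exactly fitted critic. The *price* of a method is the worst-case ratio of its regret to $\sqrt{C/n}$, where $n$ is the sample size and $C$ is the unknown concentrability coefficient. Every noise distribution and penalty fixed before seeing the data has price $\Omega(n^{1/6})$, and PANI's hybrid noise attains this order. Now let the critic be conditioned on $K$ noise levels, with the policy maximizing over them. If the noise peaks at the original action and the penalty covers the reward range, the optimal price is $\Theta\big(\sqrt{\ln n}\,(n/\ln^3 n)^{1/(4K+2)}\big)$. Without these two conditions, $\Theta(\log n)$ levels are still necessary and sufficient to reach $\sqrt{\ln n}$, the best price of any algorithm. Finally, for fixed $K$ and at least $2K+3$ actions, the exponent $1/(4K+2)$ persists even if $K$ hybrid noise scales are chosen from the observed actions and an oracle selects the best resulting policy.

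## 1 Introduction

An offline reinforcement learning (RL) agent must decide how much to trust an action that is rare in its dataset. With too much trust it follows lucky samples, and with too little it discards good actions. Lower confidence bounds balance these risks without knowing how well the optimal action is covered (Rashidinejad et al., 2021), but they need explicit uncertainty estimates.

Oh and Lee (2025) proposed PANI as a simpler route. It perturbs each dataset action and subtracts the squared size of the perturbation from the regression target. They prove that the resulting policy stays near the dataset actions when the noise is small. To reduce sensitivity to the noise scale, they mix many scales into one hybrid distribution and suggest setting its level from the action coverage. They leave adaptive noise selection open.

We ask how much a better noise distribution, penalty or tuning rule can achieve in the one-state, finite-action case, and obtain three answers.

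- **One level cannot adapt.** We find the trade-off between well-covered and poorly covered problems, up to constants, over all noise distributions and penalties fixed in advance. It forces a price of order $n^{1/6}$.
- **Conditioning on the level can.** We give an offline rule that selects among $K$ noise levels, and prove it optimal up to constants among regular schemes (Definition 4.1). No scheme, regular or not, reaches the optimal price with $o(\log n)$ levels.
- **Oracle tuning does not improve the exponent.** For fixed $K$ and enough actions, choosing the best of $K$ hybrid-noise policies by true return has the same exponent as our offline rule. For Gaussian and Laplace noise, on suitable action sets, the price stays polynomial however many scales are tried.

## 2 Preliminaries

**Offline bandits.** Let $\mathcal A\subset\mathbb R^d$ be finite, with $|\mathcal A|\ge2$ and $1\le\|a-b\|_2^2\le\Lambda$ for $a\ne b$. An instance consists of a behavior policy $\mu$ and a reward law on $[0,1]$ for each action $a$, with mean $y_a$. The dataset is $n$ independent pairs $(a_i,r_i)$ with $a_i\sim\mu$. We write $N_a$ for the count of $a$ and $\hat y_a$ for its average reward. This is a one-state MDP, so the bootstrapped part of the target is the same for all actions and can be dropped.

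**Regret and price.** The concentrability coefficient of an instance is the smallest value of $1/\mu(a^*)$ over optimal actions $a^*$. For a method with output $\hat b$, let $\mathrm{Reg}(C)$ be the supremum of $\max_a y_a-\mathbb E\,y_{\hat b}$ over instances with coefficient at most $C$. Its **price** is
$$\sup_{C\ge1}\ \mathrm{Reg}(C)\big/\sqrt{C/n}.$$
For $2\le C\le n$, $\sqrt{C/n}$ is the minimax rate up to logarithms (Rashidinejad et al., 2021).

**PANI.** Given noise $q(b\mid a)>0$ and a penalty $p(a,b)$, the minimizer of the PANI objective is
$$Q(b)=\frac{\sum_i q(b\mid a_i)\,\big(r_i-p(a_i,b)\big)}{\sum_i q(b\mid a_i)}.\tag{1}$$
This is the reward of the noisy action MDP built from the observed rewards. PANI uses $p(a,b)=\|a-b\|_2^2$ and acts greedily. As in Oh and Lee (2025), $q$ may be a density evaluated at the points of $\mathcal A$.

**Balanced noise.** We call $q$ *$\Gamma$-balanced with weight $w\in(0,1]$* if $w\le q(b\mid a)/q(b\mid b)\le\Gamma w$ for all $a\neq b$. The hybrid noise of Oh and Lee is
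$$q_\sigma(b\mid a)\propto\int_\sigma^1\big[t\upsilon+(1-t)\,\mathcal N(b\mid a,t^2I)\big]\frac{dt}{t},$$
where $\upsilon$ is the uniform density on a box containing $\mathcal A$. For $a\ne b$, $\mathcal N(b\mid a,t^2I)/t$ is bounded on $(0,1]$, so the integral lies between two constant multiples of $1-\sigma$. For $a=b$ it is larger, does not depend on $b$, and diverges as $\sigma\to0$. Hence hybrid noise is $\Gamma$-balanced with $\Gamma$ independent of $\sigma$, and every sufficiently small weight is available.

**Conventions.** Throughout, $\ell=\ln n$, $n$ is sufficiently large, and $c,c'$ are positive constants. In Section 5 the constants and the threshold on $n$ are absolute. In Section 4 they may depend on $\mathcal A$ and $\Gamma$, and in Section 6 also on $K$. Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 3 Motivation

This section is informal. Balanced noise of weight $m/n$ adds about $m$ penalized samples to each rare action. An action seen $N$ times therefore loses about $m/N$, while its estimation error is about $N^{-1/2}$. The two agree only at $N\approx m^2$. Rarer actions are penalized too much and more frequent ones too little.

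Mixing noise scales does not repair this, because a mixture is again a single $q$ in (1). Maximizing over scales is different, since
$$\min_{m>0}\Big(\frac mN+\frac1m\Big)=\frac2{\sqrt N}.$$
A critic that keeps the levels separate and charges each one an offset can thus recover a confidence bound. The question is how many levels this takes, and whether an unusual noise or penalty can manage with fewer.

## 4 Level-Conditioned Noise Injection

**Definition 4.1 (Scheme).** A *$K$-level scheme* consists of noises $q_j>0$ and real-valued penalties $p_j$ for $j=1,\dots,K$. They may depend on $n$ but not on the data. Let $Q(b,j)$ be (1) for $(q_j,p_j)$. The scheme outputs the action maximizing $\max_jQ(b,j)$, with ties broken by a fixed order. It is *regular* if, for all $j$ and $a\ne b$,
$$q_j(b\mid a)\le q_j(b\mid b)\qquad\text{and}\qquad p_j(a,b)\ge p_j(b,b)+1.$$

PANI with Gaussian, Laplace or hybrid noise is a regular one-level scheme.

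**Theorem 4.2 (Regret Bound).** *Let level $j$ use $\Gamma$-balanced noise of weight $m_j/n$, with $m_j\ge1$, and the penalty $\|a-b\|_2^2+o_j$, with $o_j\ge0$. Then for every $C$,*
$$\mathrm{Reg}(C)\le\min_j\Big\{2\Gamma(1+\Lambda)\frac{m_jC}{n}+o_j\Big\}+2|\mathcal A|\sum_j\frac{e^{-m_jo_j/2}}{m_j}+\frac1{\sqrt n}.$$

Define
$$R=(n/\ell^3)^{1/(2K+1)},\qquad \rho_K=\sqrt{R\ell}=\sqrt{\ln n}\,\big(n/\ln^3n\big)^{1/(4K+2)}.$$
In particular $\rho_1=n^{1/6}$, and $\rho_K\asymp\sqrt{\ln n}$ for $K\ge\ln n$.

**Corollary 4.3.** *Use hybrid noise.*

1. *For $\varepsilon\in[n^{-1/2},1]$, PANI with weight $1/(n\varepsilon)$ has $\mathrm{Reg}(C)\le c'\big(\varepsilon+C/(n\varepsilon)\big)$ for all $C$.*
2. *For every $K$, some regular $K$-level scheme has price at most $c'\rho_K$.*

For $K\le\ell$, the scheme in part 2 takes $m_j=\ell R^j$, with $o_j=2\ell/m_j$ for $j<K$ and $o_K=0$. It amounts to running PANI at $K$ scales and keeping the run with the largest greedy value after subtracting $o_j$. No interaction with the environment is needed.

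## 5 Lower Bounds for Noise Injection

We first record the benchmark for unrestricted algorithms.

**Proposition 5.1.** *Every algorithm has price at least $c\sqrt{\ln n}$.*

A single noise level is polynomially far from this benchmark.

**Theorem 5.2 (One Level).** *Consider any one-level scheme, regular or not, and let $\varepsilon\in[n^{-1/2},c]$. If $\mathrm{Reg}(5)\le\varepsilon$, then*
$$\mathrm{Reg}(C)\ge c\,\min\Big\{1,\frac{C}{n\varepsilon}\Big\}\qquad\text{for all }C\ge n\varepsilon^2/c.$$
*Consequently, every one-level scheme has price at least $c'n^{1/6}$.*

This matches Corollary 4.3(1), so hybrid noise with the squared penalty already attains the whole trade-off. For example, a scheme with regret $O(n^{-1/2})$ on well-covered instances has constant regret on some instance whose optimal action appears about $\sqrt n$ times. A confidence bound has regret $\tilde O(n^{-1/4})$ there.

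**Theorem 5.3 (Regular Schemes).** *For every $K$, every regular $K$-level scheme has price at least $c\rho_K$.*

Together with Corollary 4.3(2), this determines the optimal price of regular schemes up to a factor independent of $n$ and $K$.

An irregular scheme may reward perturbations, or evaluate one action mainly from the samples of another. This cannot change the order of the number of levels required.

**Theorem 5.4 (Arbitrary Schemes).** *Every $K$-level scheme has price at least $c\sqrt{\ln n}\;n^{1/(96K)}$.*

Hence the price $O(\sqrt{\ln n})$ is achievable exactly when $K=\Omega(\log n)$. These lower bounds use datasets with only two distinct actions, and the hard instances for Theorems 5.2–5.4 have both actions in the support of $\mu$. The obstacle is therefore present even without out-of-distribution actions.

## 6 Noise Distribution Selection

Oh and Lee tune the noise in two ways. They relate the scale to the action diversity of the dataset, and they report the best of a grid of scales after evaluation in the environment. The next theorem allows both at once.

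**Theorem 6.1 (Oracle Tuning).** *Fix $K$ and suppose $|\mathcal A|\ge2K+3$. Let $K$ noises, each $\Gamma$-balanced, be chosen by any function of $(a_1,\dots,a_n)$. Run PANI with each, and let an oracle return the greedy action with the largest true mean. This procedure has price at least $c\,n^{1/(4K+2)}$.*

For $K=1$, action coverage alone does not remove the $n^{1/6}$ price. For a four-point grid the exponent is $1/18$. For each fixed $K$, the offline rule of Section 4 matches the oracle's worst case up to a factor $O(\sqrt{\ln n})$.

A finer grid helps because hybrid noise is balanced. It need not help the other two distributions that Oh and Lee consider.

**Proposition 6.2 (Gaussian and Laplace Noise).** *Suppose $\mathcal A$ contains the points $-1,0,d_0$ of a coordinate axis, with $d_0>1$. Put $k=d_0^2$ for Gaussian noise and $k=d_0$ for Laplace noise. Even if an oracle chooses among all scales after seeing the data, PANI has price at least $c\,n^{(1-1/k)/2}$.*

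## 7 Conclusion

In offline bandits, no noise distribution fixed in advance lets PANI adapt to unknown coverage. Keeping the noise levels separate and maximizing over them does, and logarithmically many levels are necessary and sufficient.

**Limitations.** We analyze exact critics on finite action sets, report no experiments, and do not optimize constants. The lower bounds apply to any class of MDPs containing the one-state instances, but the upper bounds are proved only for one state. With several states, conditional action frequencies do not capture how rare a state is (Liu et al., 2020). The price concerns guarantees at all coverage levels simultaneously: if a target accuracy is given, one level suffices by Corollary 4.3(1). For irregular schemes with $K\ge2$, we determine the exponent only up to a constant factor.

## Appendix A Related Works

**Pessimism in offline bandits.** Rashidinejad et al. (2021) show that lower confidence bounds attain $\tilde O(\sqrt{C/n})$ without knowing $C$. Xiao et al. (2021) study instance-dependent and weighted minimax optimality. Ji et al. (2026) characterize the sample complexity of the KL-regularized objective. The lower bounds in these works hold for all algorithms, so they cannot separate noise injection from confidence bounds. Ours exploit the form of (1), and we know of no earlier lower bound over all noises and penalties.

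**Pseudo-counts and regularization.** The shrinkage in (1) resembles implicit exploration (Neu, 2015; Gabbianelli et al., 2024) and $\chi^2$ regularization (Huang et al., 2025). Their guarantees contain a tuning parameter with the trade-off of Corollary 4.3(1). The one-sided tail bound in B.1 follows the implicit exploration argument, and selecting a level by a penalized estimate is a standard model selection idea. Our main contribution is the matching lower bounds.

**Adaptation and noise conditioning.** Logarithmic costs of adaptation go back to Lepski (1990) and Brown and Low (1996), and Proposition 5.1 is a routine instance of their two-point argument. Noise conditioning is standard in score-based models (Song and Ermon, 2019), although Sun et al. (2025) find that many such models tolerate its removal. For PANI, removing it has a polynomial worst-case cost.

## Appendix B Proofs

### B.1 Upper Bounds

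Put $H=\Gamma(1+\Lambda)$. Under the squared penalty, targets borrowed from other actions lie in $[-\Lambda,0]$. So for balanced noise of weight $w$ and $N_b\ge1$,
$$\hat y_b-Hx_b\le Q(b)\le\frac{\hat y_b}{1+x_b},\qquad x_b=\frac{w(n-N_b)}{N_b}.\tag{2}$$
If $N_b=0$, then $-\Lambda\le Q(b)\le0$.

**Proof of Theorem 4.2.** Let $a^*$ be optimal with $\mu(a^*)\ge1/C$, and set $\hat y_{a^*}=y_{a^*}$ if it is unobserved. In both cases
$$Q(a^*,j)\ge\hat y_{a^*}-\frac{2Hm_j}{N_{a^*}+1}-o_j.$$
We have $\mathbb E\hat y_{a^*}=y_{a^*}$ and $\mathbb E[1/(N_{a^*}+1)]\le C/n$. Hence $\mathbb E\max_{b,j}Q(b,j)$ is at least $y_{a^*}$ minus the first term of the bound.

It remains to bound $\mathbb E\max_{b,j}(Q(b,j)-y_b)_+$. Condition on the actions. Unobserved actions contribute nothing. At most one action has $N_b>n/2$. For it, $Q(b,j)\le\hat y_b$ for all $j$, so it contributes at most $n^{-1/2}$.

Now let $1\le N_b\le n/2$. Write $S=N_b\hat y_b$, $\bar m=m_j/2$ and $s=\min\{1,\bar m/N_b\}$. By (2), $Q(b,j)+o_j\le S/(N_b+\bar m)$. Since $e^s-1\le s+s^2$ and $sN_b\le\bar m$,
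$$\mathbb E e^{sS}\le e^{N_by_b(e^s-1)}\le e^{sy_b(N_b+\bar m)}.$$
As $s(N_b+\bar m)\ge\bar m$, Markov's inequality gives $\Pr(Q(b,j)+o_j>y_b+t)\le e^{-t\bar m}$ for $t\ge0$. Integrating over $t\ge o_j$ gives $\mathbb E(Q(b,j)-y_b)_+\le 2e^{-m_jo_j/2}/m_j$. Sum over $b$ and $j$. ∎

**Proof of Corollary 4.3.** For part 1, take $m_1=1/\varepsilon$ and $o_1=0$.

For part 2 we may assume $K\le\ell$, since further levels change $\rho_K$ only by a constant factor. Use the stated parameters. Then $m_1=\rho_K^2$ and $m_K=\sqrt n/\rho_K$. The last two terms of Theorem 4.2 are $O(K/n+\rho_K/\sqrt n)=O(\rho_K/\sqrt n)$.

Let $M=n/C$. If $M\le\rho_K^2$, the regret is at most $1\le\rho_K/\sqrt M$. Otherwise take the largest $j$ with $m_j\le\rho_K\sqrt M$, so that $m_j/M\le\rho_K/\sqrt M$. If $j=K$, then $o_j=0$. If $j<K$, then $Rm_j>\rho_K\sqrt M$, so $o_j=2\ell/m_j<2\rho_K/\sqrt M$. ∎

### B.2 Witness Datasets

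Fix two actions, called $0$ and $1$. In B.2–B.5, all other actions have zero behavior probability and zero reward. Adding a constant to all observed rewards adds it to every $Q(b,j)$. So the scheme's ranking of $0$ and $1$ depends only on
$$z=N_1/N_0,\qquad\delta=\hat y_1-\hat y_0.$$
We say that the higher-ranked action *wins at $(z,\delta)$*. Write $z\approx M$ if $M/(2n)\le z\le3M/n$.

If $\mu(1)=M/n\le1/8$, Chebyshev's inequality gives $N_1\in[M/2,2M]$, and hence $z\approx M$, with probability at least $1-4/M$.

For $\tau\le1/6$, define two instances with $\mu(1)=M/n$ in which action $0$ always pays $1/2+\tau$. Under $\mathbb P$, action $1$ is Bernoulli$(1/2)$. Under $\mathbb P'$ it is Bernoulli$(1/2+3\tau)$. The laws of the dataset satisfy $\mathrm{KL}(\mathbb P'\|\mathbb P)\le36M\tau^2$. Data processing and the inequality $\mathrm{kl}(p'\|p)\ge p'\ln(1/p)-\ln2$ give, for any event $E$,
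$$\mathbb P'(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(E)\ge\tfrac14e^{-72M\tau^2}.\tag{3}$$

**Proof of Proposition 5.1.** Let $\rho>0$ bound the price, and put $M=\sqrt n$ and $\tau=\rho/\sqrt M$. If $\tau>1/6$ we are done. Under $\mathbb P'$, the regret is at most $\tau$ and each mistake costs at least $2\tau$. So action $1$ is output with probability at least $1/2$. By (3), the regret under $\mathbb P$ is at least $\tau e^{-72\rho^2}/4$. It is also at most $\rho\sqrt{2/n}=\sqrt2\,\tau n^{-1/4}$. Thus $e^{72\rho^2}\ge n^{1/4}/6$. ∎

**Lemma B.1.** *Fix a scheme and let $8\le M\le n/8$.*

*(a) If $0<\beta\le1$ and $\beta\ge4\,\mathrm{Reg}(n/M)$, then $1$ wins at $(z,\beta)$ for some $z\approx M$.*

*(b) If $\tau\le1/6$, $M\tau^2\ge2$ and $\tau e^{-72M\tau^2}>4\,\mathrm{Reg}(2)$, then $0$ wins at some $(z,\delta)$ with $z\approx M$ and $\tau\le\delta\le3\tau$.*

*Both statements also hold with the actions exchanged.*

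*Proof.* (a) Let $\mu(1)=M/n$, let action $1$ always pay $\beta$, and let action $0$ pay $0$. The scheme outputs $1$ with probability at least $3/4$, and $z\approx M$ with probability at least $1/2$. These events intersect.

(b) Let $E$ be the event that $N_1\in[M/2,2M]$ and $|\hat y_1-1/2-3\tau|\le\tau$. Since $M\ge72$, Chebyshev's inequality gives $\mathbb P'(E)\ge1-4/M-1/(2M\tau^2)\ge1/2$. If the scheme never output $0$ on $E$, then by (3) its regret under $\mathbb P$ would exceed $\mathrm{Reg}(2)$. This is impossible, because that instance has coefficient at most $2$. ∎

A *head* of action $b\in\{0,1\}$ is a pair $h=(b,j)$. Put $\alpha_h=q_j(b\mid0)/q_j(b\mid1)$, $u_h=p_j(1,b)$ and $v_h=p_j(0,b)$. After subtracting $\hat y_0$, the value of the head is
$$Q_h(z,\delta)=\frac{z(\delta-u_h)-\alpha_hv_h}{z+\alpha_h}.\tag{4}$$
We also use the fact that, for every polynomial $P$ of degree at most two and distinct $z_1,\dots,z_4$,
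$$\sum_{i=1}^4\frac{P(z_i)}{\prod_{k\ne i}(z_i-z_k)}=0.\tag{5}$$

### B.3 One Level

**Proof of Theorem 5.2.** Index the two heads by their actions. By (4), $Q_1-Q_0$ has the sign of $Dz\delta-P(z)$, where $D=\alpha_0-\alpha_1$ and $P$ is a fixed polynomial of degree at most two.

*Step 1: well-covered instances bound $P$.* For $i=1,\dots,4$, let $\mu(1)/\mu(0)=i$ and $e_i=(-1)^{i+1}$. Give a deterministic reward $4\varepsilon$ to action $1$ if $i$ is odd and to action $0$ if $i$ is even. The other action pays $0$. The coefficient is at most $5$, so the optimal action is output with probability at least $3/4$. For large $n$ it therefore wins at some $z_i$ with $|z_i-i|\le1/10$. Hence
$$\xi_i:=4D\varepsilon z_i-e_iP(z_i)\ge0.$$
By (5), $\sum_i\omega_ie_iP(z_i)=0$, where $\omega_i=\prod_{k\ne i}|z_i-z_k|^{-1}\in[1/9,1]$. Thus
$$\sum_i\omega_i\xi_i=4D\varepsilon\sum_i\omega_iz_i,$$
and $D\ge0$. If $D=0$, then $P$ vanishes at four points and the heads always tie. The same action would then win at $z_1$ and $z_2$, a contradiction.

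So $D>0$, and the last display gives $|P(z_i)|\le400D\varepsilon$. By Lagrange interpolation, all coefficients of $P/D$ are at most $\kappa\varepsilon$ in absolute value, for an absolute constant $\kappa\ge1$. Action $1$ wins if $\delta>t(z)$ and loses if $\delta<t(z)$, where $t(z)=P(z)/(Dz)$. With $A=P(0)/D$,
$$|t(z)-A/z|\le2\kappa\varepsilon\qquad\text{for }0<z\le1.\tag{6}$$

*Step 2: lucky samples force $A$ to be large.* Let $L=\max\{4\kappa,5e^{144}\}$, $\tau=L\varepsilon$ and $M=2/\tau^2$. For small $c$, Lemma B.1(b) applies and gives $t(z)\ge\tau$ for some $z\approx M$. By (6),
$$A\ge\frac M{2n}\cdot\frac\tau2=\frac1{2Ln\varepsilon}.$$

*Step 3: rare optimal actions are rejected.* Let $C\ge n\varepsilon^2/c$, and now take $M=\max\{n/C,8\}$. For small $c$ we have $M\le n/8$ and $M\varepsilon^2\le1/(24L\kappa)$. By (6), every $z\approx M$ satisfies
$$t(z)\ge\frac1{6L\varepsilon M}-2\kappa\varepsilon\ge\frac1{12L\varepsilon M}.$$
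So action $1$ loses at $(z,\beta)$ for all $z\approx M$, where $\beta=\min\{1,1/(13L\varepsilon M)\}$. Lemma B.1(a) gives $\mathrm{Reg}(C)\ge\mathrm{Reg}(n/M)>\beta/4$, which is the claimed bound.

Finally, let $\rho\ge1$ bound the price and take $\varepsilon=\rho\sqrt{5/n}$. If $\varepsilon>c$, then $\rho=\Omega(\sqrt n)$. Otherwise $C=n\varepsilon/c$ gives $c\le\rho\sqrt{\varepsilon/c}$, so $\rho^3=\Omega(\sqrt n)$. ∎

### B.4 Regular Schemes

**Proof of Theorem 5.3.** Let $L=e^{144}$ and let $c_0$ be a small absolute constant. If $R<c_0^{-4}$, the claim follows from Proposition 5.1. Otherwise, suppose the price is at most $\rho=c_0\rho_K$. We will exhibit $2K+2$ distinct heads, although actions $0$ and $1$ have only $2K$.

*Step 1: scales.* Set $\beta_0=12\rho/\sqrt n$. For $j=1,\dots,K$, set
$$\iota_j=2+\frac{(j-1)\ln R}{144},\qquad s_j=\frac{16L^2\rho^2}{\iota_j},\qquad\beta_j=s_j\beta_{j-1},\qquad\tau_j=L\beta_{j-1}.$$
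Since $\iota_j\le\ell$ and $R\ge c_0^{-4}$, we have $s_j\ge16L^2\sqrt R$. Also
$$\prod_j\iota_j\ge(K-1)!\,\Big(\frac{\ln R}{144}\Big)^{K-1}\ge\Big(\frac\ell{4000}\Big)^{K-1},$$
because $(K-1)\ln R\ge\ell/10$ for $K\ge2$. As $\rho^{2K+1}/\sqrt n=c_0^{2K+1}\ell^{K-1}$, we obtain
$$\beta_K\le12c_0\,(64000L^2c_0^2)^K\le1/18$$
for small $c_0$.

Put $M_j=16\rho^2/\beta_j^2$ and $M_j'=\iota_j/\tau_j^2$. Then $M_0=n/9$ and $M_{j-1}=s_jM_j'=s_j^2M_j$. Lemma B.1(a) gives $z_j\approx M_j$ such that $1$ wins at $(z_j,\beta_j)$, for $j=0,\dots,K$.

Moreover $\tau_je^{-72\iota_j}\ge12\rho/\sqrt n>4\,\mathrm{Reg}(2)$. So Lemma B.1(b) gives $r_j\approx M_j'$ at which $0$ wins with some $\delta\ge\tau_j$. These points satisfy
$$z_K<r_K<z_{K-1}<\dots<r_1<z_0\le1/3,$$
consecutive points differ by a factor of at least $2$, and $z_j/r_j\le6/s_j$. Exchanging the actions gives a mirrored sequence, whose innermost point is $z_0'\ge3$.

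*Step 2: a monotone threshold.* For a head $h=(b,j)$, write
$$o_h=p_j(b,b),\qquad\lambda_h=p_j(1-b,b)-o_h\ge1,\qquad w_h=\frac{q_j(b\mid1-b)}{q_j(b\mid b)}\le1.$$
Its weight on the other action is $\theta_h(z)=w_h/(w_h+z)$ if $b=1$, and $\theta_h(z)=w_hz/(1+w_hz)$ if $b=0$. With $\phi_h=\lambda_h\theta_h$,
$$Q_h=(1-\theta_h)\delta-o_h-\phi_h\quad(b=1),\qquad Q_h=\theta_h\delta-o_h-\phi_h\quad(b=0).$$
Let $g_b(z)$ be the minimum of $o_h+\phi_h(z)$ over the heads of $b$, and call a minimizing head *active* at $z$. The function $g_1$ is nonincreasing and $g_0$ is nondecreasing. Put $T=g_1-g_0$.

If $1$ wins at $(z,\delta)$ with $\delta\ge0$, then $\delta-g_1(z)\ge-g_0(z)$. Hence $T(z_j)\le\beta_j$, and symmetrically $T(z_0')\ge-\beta_0$. By monotonicity,
$$\text{each of }g_0,g_1\text{ varies by at most }2\beta_j\text{ on }[z_j,z_0'].\tag{7}$$

Let a head $h$ of action $1$ be active at $z\in[z_j,1/3]$. Then $\phi_h(z_0')\le\phi_h(z)/3$, and
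$$\phi_h(z)-\phi_h(z_0')\le g_1(z)-g_1(z_0')\le2\beta_j.$$
So $\theta_h(z)\le\phi_h(z)\le3\beta_j\le1/6$. This gives $w_h\le z/5$, and therefore
$$\phi_h(x)\le4\beta_jz/x\qquad\text{for all }x>0.\tag{8}$$

At $r_j$, the active head of action $1$ has $\theta_h\le1/6$, and all heads of action $0$ have $\theta_h\le r_j\le1/3$. Since $0$ wins there, $\delta/3-g_0(r_j)\ge5\delta/6-g_1(r_j)$. Thus $T(r_j)\ge\tau_j/2$, and
$$T(r_j)-T(z_{j-1})\ge200\beta_{j-1}.$$

*Step 3: each drop uses a new head.* Call $h$ *flat* if $\phi_h(1)\le2\beta_0$ and *steep* if $\phi_h(1)\ge100\beta_0$. By (8), a head of action $1$ that is active at some $z_j$ is flat, because $\beta_jM_j\le\beta_0n/9$. For each $j=1,\dots,K$, one of two cases holds.

(i) $g_1(r_j)-g_1(z_{j-1})\ge100\beta_{j-1}$. Select a head $h$ of action $1$ that is active at $z_j$. It is flat. By (8), $\phi_h(r_j)\le24\beta_{j-1}$, so
$$o_h\ge g_1(r_j)-24\beta_{j-1}>g_1(z_{j-1}).$$
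Hence $h$ is not active at any $z\ge z_{j-1}$. The heads selected in this case are therefore distinct. They also differ from a head of action $1$ active at $z_0$, which is flat and which we select as well.

(ii) $g_0(z_{j-1})-g_0(r_j)\ge100\beta_{j-1}$. Select a head $h$ of action $0$ that is active at $r_j$. Then $\phi_h(z_{j-1})\ge100\beta_{j-1}$, so $h$ is steep. Suppose $h$ were also active at $r_i$ for some $i<j$. Since $2z_{j-1}\le r_i\le1/3$, we have $\phi_h(r_i)\ge\frac32\phi_h(z_{j-1})$. Then
$$g_0(r_i)-g_0(z_{j-1})\ge\phi_h(r_i)-\phi_h(z_{j-1})\ge50\beta_{j-1},$$
contradicting (7). So the heads selected in this case are distinct too.

We have selected $K+1$ distinct heads, each a flat head of action $1$ or a steep head of action $0$. The mirrored argument selects $K+1$ distinct heads, each a flat head of action $0$ or a steep head of action $1$. No head is both flat and steep, so there are $2K+2$ distinct heads. This is the desired contradiction. ∎

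### B.5 Arbitrary Schemes

**Proof of Theorem 5.4.** Put $\iota=\ell/800$, let $\rho$ be the larger of the price and $\sqrt\iota$, and put $\kappa=\rho/\sqrt\iota\ge1$. By Proposition 5.1, it suffices to bound $\rho$ from below. We may assume $\rho\le n^{1/10}$.

*Step 1: boxes crossed by the decision boundary.* For $M\in[n^{1/4},n^{1/2}]$, let $\tau=\sqrt{\iota/M}$. For large $n$, we have $4\kappa\tau\le1$ and $\tau e^{-72\iota}\ge n^{-0.34}>4\,\mathrm{Reg}(2)$. By Lemma B.1, each action wins somewhere in the box
$$B(M)=\{z:z\approx M\}\times[\tau,4\kappa\tau].$$
Let $s=(300\kappa)^2$, and use all scales $M=n^{1/4}s^i$, $i=0,1,\dots$, in this range. Their number $J$ exceeds $\ell/(4\ln s)$. We will show $J\le12K$, which gives $300\kappa\ge n^{1/(96K)}$ and proves the theorem.

Fix one winning point for each action in each box. Slightly increase all penalties of the action that loses ties, so that these finitely many wins become strict. Then perturb the $\alpha_h$ to be distinct, preserving the wins.

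*Step 2: at most $4K$ pairs of heads occur.* Define the affine functions
$$\Psi_h(z,V)=u_hz+\alpha_hV+\alpha_hv_h.$$
By (4), $Q_h\le V$ is equivalent to $z(\delta-V)\le\Psi_h(z,V)$. So at $V=\max_hQ_h(z,\delta)$, the maximizing heads are exactly those that minimize $\Psi_h(z,V)$.

Let $\mathcal C_h$ be the convex subset of the half-plane $z>0$ on which $\Psi_h$ is minimal. The cells with nonempty interior cover the half-plane, since their union is closed and dense. Discard the other heads. This preserves $\max_hQ_h$ and all strict wins.

In each box, follow the segment between the two winning points. At some point $(z,\delta)$, a head $h$ of action $1$ and a head $h'$ of action $0$ both attain the maximum $V$. Assign the pair $(h,h')$ to that box, and note that $(z,V)\in\mathcal C_h\cap\mathcal C_{h'}$.

The assigned pairs form a planar bipartite graph. To draw it, place a vertex in the interior of each cell. For each distinct pair, choose one of its points $(z,V)$ and join that point by segments to the two vertices. The $\Psi_h$ are distinct, so the cells have disjoint interiors and the chosen points lie in none of these interiors. The points are distinct, since different boxes have disjoint ranges of $z$. By convexity the edges do not cross. A simple planar bipartite graph on at most $2K$ vertices has at most $4K$ edges.

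*Step 3: each pair serves at most three boxes.* As $\alpha_h\ne\alpha_{h'}$, the equation $\Psi_h=\Psi_{h'}$ makes $V$ an affine function of $z$. So all tie points of the pair satisfy $z\delta=P(z)$ for a single polynomial $P$ of degree at most two.

Suppose the pair serves four boxes, at points $(z_i,\delta_i)$ with $z_1<\dots<z_4$. Put $t_i=P(z_i)/\prod_{k\ne i}|z_i-z_k|>0$. By (5), $t_2<t_1+t_3$. Consecutive $z_i$ differ by a factor of at least $2$, so
$$t_2\ge\frac{P(z_2)}{z_2z_3z_4},\qquad t_1\le\frac{8P(z_1)}{z_2z_3z_4},\qquad t_3\le\frac{8P(z_3)}{z_3^2z_4}.$$
Using the dimensions of the boxes,
$$1<8\,\frac{z_1\delta_1}{z_2\delta_2}+8\,\frac{\delta_3}{\delta_2}\le\frac{8(24+4)\kappa}{\sqrt s}<1,$$
a contradiction. Hence $J\le3\cdot4K$. ∎

### B.6 Noise Selection

**Proof of Theorem 6.1.** Let $\Delta_0\le1/16$ be a small constant, and put $s=c\,n^{1/(2K+1)}$ and $\Delta_i=\Delta_0s^{-i}$. Use an action $0$ and, for $i=0,\dots,K$, actions $f_i$ and $g_i$ with expected counts
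$$F_i=\Delta_i^{-2},\qquad G_i=s\,\Delta_i^{-2}/64.$$
Action $0$ receives the remaining probability.

Call the actions *typical* if the counts of all $f_i$ and $g_i$ are within a factor $2$ of their means. For small $\Delta_0$ and large $n$, this has probability at least $1/2$ by Chebyshev's inequality. On this event $n-N_0\le8G_K\le n/(16H)$, provided $c$ is small.

Write the chosen weights as $m_1/n,\dots,m_K/n$. At least one of the $K+1$ disjoint intervals $(1/\Delta_i,1/\Delta_{i+1})$ contains no $m_j$. The weights depend only on the actions. So there is a fixed $i$ such that, with probability at least $1/(2K+2)$, the actions are typical and interval $i$ is empty.

For this $i$, let action $0$ pay $1/2$, let $g_i$ pay $1/2+\Delta_i$, and let $f_i$ be Bernoulli$(1/2)$. All other actions pay $0$. Given typical actions, the event
$$\hat y_{f_i}>1/2+(2H+1)\Delta_i$$
is a deviation of at most $2\sqrt2(2H+1)$ standard deviations. By the central limit theorem, its probability is at least a positive constant once $\Delta_0$ is small. When all these events hold, no run outputs $g_i$.

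- If $m_j\le1/\Delta_i$, then (2) gives $Q(f_i)\ge\hat y_{f_i}-2H\Delta_i>1/2+\Delta_i\ge Q(g_i)$.
- If $m_j\ge1/\Delta_{i+1}$, put $w=m_j/n$ and $x=\min\{1,x_{g_i}\}$. Since $x_{g_i}\ge m_j/(4G_i)\ge16\Delta_i$, we have $x\ge\max\{w,16\Delta_i\}$. By (2), $Q(g_i)\le1/2+\Delta_i-x/4<1/2-w/8\le Q(0)$.

The oracle's regret is therefore $\Omega(\Delta_i)$ on an instance with coefficient $n/G_i$. Its price is $\Omega(\Delta_i\sqrt{G_i})=\Omega(\sqrt s)$. ∎

**Proof of Proposition 6.2.** Let $W\in(0,1)$ be the ratio $q(b\mid a)/q(b\mid b)$ at distance $1$. At distances at least $d_0$, the ratio is at most $W^k$. Put $W_0=(5(1+\Lambda)n)^{-1/k}$.

Let $\mu(-1)=W_0/4$ and $\mu(d_0)=1/n$, with the remaining mass on $0$. Action $-1$ pays $3/4$, action $0$ pays $1/2$, action $d_0$ is Bernoulli$(1/2)$, and all others pay $0$. For large $n$, with probability at least $1/6$, action $d_0$ appears exactly once with reward $1$ and $1\le N_{-1}\le nW_0/2$. On this event:

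- If $W\le W_0$, then $Q(d_0)\ge1-(1+\Lambda)nW^k\ge4/5>Q(-1)$.
- If $W>W_0$, then $WN_0\ge N_{-1}$, so $Q(-1)\le3/8$. Meanwhile $Q(0)\ge1/2-(1+\Lambda)(n-N_0)/N_0>3/8$.

No scale selects the optimal action. The regret is thus at least $1/24$ on an instance with coefficient $4/W_0=O(n^{1/k})$. ∎
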